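\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,hmargin=3cm,vmargin=3.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Lipb}{\operatorname{Lip}_{\mathrm b}}
\newcommand{\BUC}{\operatorname{BUC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\renewcommand{\d}{\mathrm{d}}
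\allowdisplaybreaks
\numberwithin{equation}{section}

\begin{document}

\title[Martingale transport risk measures]{Martingale transport risk measures in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study time-consistent risk measures obtained by iterating martingale transport perturbations of a Markovian reference model on a separable Hilbert space. The reference model is a semilinear equation with a contraction semigroup, Lipschitz coefficients, and square-integrable L\'evy noise. For superquadratic costs that are even, radially nondecreasing, and not increased by the semigroup, the iterates converge to a volatility control problem. No compactness is assumed. For martingale Wasserstein penalties of order $p>2$, the error on bounded Lipschitz payoffs decays algebraically, with constants independent of the dimension. For balls of order $p\geq4$, the error after $n$ steps is $O(n^{-1/3})$. It is $O(\sqrt{\log n/n})$ for L\'evy and Ornstein--Uhlenbeck models, which is optimal up to the logarithm. These results cannot be deduced from the risk generator, which determines the limit in finite dimensions. On $\ell^2$, we construct two penalizations with the same generator such that one scheme converges and the other diverges, as well as a convex cost that is not even and whose scheme diverges. The convergence proofs embed transport plans into Brownian integrals at no additional cost and control the resulting delay by queueing estimates.
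\end{abstract}

\maketitle

\section{Introduction}

The transition laws of a financial model are never known exactly. One way to account for this is to evaluate payoffs under all alternative laws, each penalized by the cost of transporting the reference law onto it. Repeating this evaluation over short periods gives a dynamically consistent risk measure. In many applications, the state is a large portfolio, a curve, or a field, so that there are far more risk factors than evaluation dates. We ask whether the continuous-time description of these risk measures remains valid in that regime.

Let $\mu_h^x$ denote the transition laws of the reference model
\begin{equation}\label{eq.ref}
 \d X_t=\big(AX_t+F(X_t)\big)\,\d t+B(X_t)\,\d Y_t
\end{equation}
on a separable Hilbert space $H$, where $Y$ is a L\'evy process. The one-step risk evaluation is
\[
 (I_hf)(x):=\sup_\nu\bigg(\int_Hf\,\d\nu-\alpha_h(\mu_h^x,\nu)\bigg).
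\]
Our basic example is the martingale transport penalization
\begin{equation}\label{eq.intro.pen}
 \alpha_h(\mu,\nu)=\inf_{\pi\in\operatorname{Mart}(\mu,\nu)}\int_{H\times H}h\,\ph\Big(\frac{z-y}{\sqrt h}\Big)\,\pi(\d y,\d z),
\end{equation}
where $\operatorname{Mart}(\mu,\nu)$ is the set of martingale couplings. The $n$-period risk of a payoff $f$ is $I_{t/n}^nf$.

For $H=\R^d$ and reference models with additive noise, Fuhrmann, Kupper, and Nendel \cite{FKN26} consider all penalties that dominate a superquadratic martingale transport cost. They show that, along subsequences, the risk generator has the form $Lf+G(\nabla^2f)$, where $L$ is the reference generator, and that the iterates converge to a volatility control problem which depends on the penalty only through $G$. This is a nonlinear central limit theorem, since $G$ sees only the covariance of a perturbation and its cost.

Central limit theorems for Lipschitz payoffs are not uniform in the dimension, cf.\ \cite{Zhai}. For instance, a sum of $n$ steps $\pm e_i/\sqrt n$ in random coordinate directions of $\R^d$ has at most $n$ nonzero coordinates. If $d\gg n$, it stays at distance of order one from a Gaussian vector with the same covariance. Such steps belong to the martingale Wasserstein ball of radius $n^{-1/2}$ in every dimension. One might therefore expect the control representation to fail in high dimensions. We show that it does fail for general penalties, but that it holds for transport penalties with a symmetric cost.

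\subsection{Main results}
We assume that $A$ generates a contraction semigroup, that $F$ and $B$ are Lipschitz, and that $Y$ is centered and square-integrable. The cost $\ph\geq0$ vanishes at zero, grows superquadratically, and satisfies $\ph(\la e^{sA}z)\leq\ph(z)$ for $|\la|\leq1$ and $s\geq0$. The last condition holds for all nondecreasing functions of the norm and, if $A=0$, for all even convex costs. The sublevel sets of $\ph$ need not be compact.

Our first main result, Theorem \ref{thm.chernoff}, shows that the iterates converge, along arbitrary partitions with vanishing mesh and for all bounded uniformly continuous payoffs, to the convex monotone semigroup
\[
 (V_tf)(x)=\sup_\si\E\bigg[f\big(X^{x,\si}_t\big)-\int_0^t\ph(\si_s)\,\d s\bigg].
\]
Here, $X^{x,\si}$ solves \eqref{eq.ref} with an additional term $\si_t\,\d W_t$, the control $\si$ takes values in $H$, and $W$ is a single real Brownian motion.

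Our second group of results is quantitative. For martingale Wasserstein penalties of order $p>2$, Theorem \ref{thm.radial} gives an algebraic rate that is uniform in the initial state, the dimension, and all payoffs with given supremum and Lipschitz bounds. For balls of radius $r\sqrt h$ and order $p\in[4,\infty]$, Theorem \ref{thm.ball} gives
\[
 \big\|I_{t/n}^nf-V_tf\big\|_\infty\leq Cr\|f\|_{\Lip}\cdot
 \begin{cases}
 n^{-1/3}&\text{in general},\\
 \sqrt{(1+\log n)/n}&\text{if $F$ and $B$ are constant},
 \end{cases}
\]
where $C$ depends only on $t$ and the Lipschitz constants of $F$ and $B$. No nondegeneracy is required. The second bound is optimal up to the logarithm, already on the real line. We do not claim that the other exponents are optimal.

Our third main result, Theorem \ref{thm.counter}, shows that the risk generator does not determine the risk measure in infinite dimensions. We construct two penalizations on $\ell^2$ that satisfy the transport lower bound of \cite{FKN26} and have the same generator. The iterates of the first converge. For a payoff with values in $[0,1]$, those of the second have upper limit $1$ and lower limit at most a prescribed $\ep>0$. The same oscillation occurs for \eqref{eq.intro.pen} with a convex cost that is not even.

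The proofs of convergence do not approximate the perturbations by Gaussian vectors. To reproduce a centered random vector $Z$, we draw independent copies $Z_1,Z_2,\ldots$ and move in the direction $Z_i$ while a Brownian motion runs from $\ep$ to $0$ or $1$. We stop at the first run that reaches $1$. The selected copy has the law of $Z$, and the displacements of the rejected runs nearly cancel because $Z$ is centered. The expected duration is at most $1$, and the expected cost is at most $\E\ph(Z)$. Thus a step of length $h$ becomes a task of random duration with mean at most $h$. What remains to be estimated is the backlog of a queue, which is a scalar quantity.

\subsection{Related literature}
First-order limits of Wasserstein perturbations were obtained in \cite{BEK}, and were extended to Banach spaces in \cite{FKN23} and to robust optimization in \cite{NNPS}. For the martingale Wasserstein penalty on a Hilbert space, \cite{NS} expands the one-step functional. The closest work is \cite{FKN26}, whose Chernoff approximation rests on the comparison principle of \cite{BDKN}. It allows more general penalties and approximate transition laws, and it needs no moments of $Y$. It is, however, restricted to $\R^d$ and to additive noise, and it gives no rates. In \cite{HT}, the limit of rescaled discrete costs is computed along a fixed continuous martingale in $\R^d$, and is a Gaussian average of $\ph$. We optimize before passing to the limit, and obtain $\ph$ itself.

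For a constant reference process, our results are limit theorems for nonlinear expectations in the sense of \cite{Peng}; see also \cite{DNS}. For degenerate sublinear problems in finite dimensions, the rate $n^{-1/6}$ and, under further conditions, the rate $n^{-1/4}$ are proved in \cite{Krylov,BJKL}. These proofs use mollification, which introduces constants that depend on the dimension. Song \cite{Song} recently obtained a bound of order $(1+\log n)/\sqrt n$ for the scalar central limit theorem. These works treat general classes of laws, whereas our bounds use the transport structure. By Theorem \ref{thm.counter}, some structure is necessary in infinite dimensions.

Our embedding is an elementary variant of the Walsh Brownian motion \cite{Walsh,BPY}. Its use for embedding laws on $\R^d$ is due to Bayraktar and Zhang \cite{BZ}. Scalar Skorokhod embeddings are a classical tool for discretization errors, see, e.g., \cite{LR}. We also borrow Kingman's bound on waiting times \cite{Kingman}, the drift-plus-penalty method \cite{Neely}, and the idea of spreading a deficit over the remaining periods, which leads to logarithmic losses in online allocation \cite{Lueker}.

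Section \ref{sec.setup} contains the assumptions and the discrete control problem. In Section \ref{sec.embed}, we construct the embedding and derive the upper bound. Convergence is proved in Section \ref{sec.chernoff}, the error bounds in Section \ref{sec.rates}, and the counterexamples in Section \ref{sec.counter}. A queueing estimate is deferred to the appendix.

\section{Setup and preliminaries}\label{sec.setup}

Let $H\neq\{0\}$ and $H_0$ be real separable Hilbert spaces. We write $\BUC$ for the space of bounded uniformly continuous functions $H\to\R$ with the supremum norm, and $\Lipb$ for its dense subspace of bounded Lipschitz functions. The set $\Lip_1$ consists of all $f$ with $\|f\|_\infty\leq1$ and $\|f\|_{\Lip}\leq1$. Filtrations are augmented in the usual way. A process is a L\'evy process \emph{for a filtration} if it is adapted and its future increments are independent of that filtration at each time. We always assume:
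\begin{enumerate}
\item[(R)] The operator $A$ generates a strongly continuous semigroup $(e^{sA})_{s\geq0}$ of contractions on $H$. The maps $F\colon H\to H$ and $B\colon H\to L(H_0,H)$ are Lipschitz with constant $\omega\geq0$. The process $Y$ is a centered $H_0$-valued L\'evy process with $\E|Y_1|^2\leq1$.
\end{enumerate}

Fix $t>0$ and a filtration for which $Y$ is a L\'evy process. An \emph{input} is an adapted $H$-valued process $(\Gamma_s)_{s\in[0,t]}$ that is bounded in $L^2$ and mean-square continuous outside a finite set of times. Since $\E|\int\Phi\,\d Y|^2\leq\E\int\|\Phi_u\|^2\,\d u$, the usual fixed point argument, cf.\ \cite[Chapter 9]{PZ}, gives a unique solution $X=X^{x,\Gamma}$ in the same class to
\begin{equation}\label{eq.mild}
 X_s=e^{sA}x+\int_0^se^{(s-u)A}F(X_u)\,\d u+\int_0^se^{(s-u)A}B(X_u)\,\d Y_u+\Gamma_s .
\end{equation}
Predictable versions are used inside the integrals. The solution is unchanged if the filtration is enlarged to another one for which $Y$ is a L\'evy process. We put $X^x:=X^{x,0}$ and let $\mu_h^x$ be the law of $X_h^x$.

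\begin{lemma}\label{lem.stab}
Let $\Gamma$ and $\Gamma'$ be inputs for the same filtration, and let $e_s:=\E|\Gamma_s-\Gamma_s'|^2$. Then,
\[
 \E\big|X_t^{x,\Gamma}-X_t^{x',\Gamma'}\big|^2\leq C\bigg(|x-x'|^2+e_t+\omega^2\int_0^te_s\,\d s\bigg).
\]
The constant depends only on $t$ and $\omega$, is nondecreasing in $t$, and equals $4$ if $\omega=0$.
\end{lemma}

\begin{proof}
The mean-square distance $g_s$ of the two solutions satisfies
\[
 g_s\leq4|x-x'|^2+4e_s+4\omega^2(t+1)\int_0^sg_u\,\d u,
\]
and Gronwall's lemma applies.
\end{proof}

We impose the following condition on the cost.
\begin{enumerate}
\item[(C)] The function $\ph\colon H\to[0,\infty]$ is Borel measurable, $\ph(0)=0$, $\ph(z)/|z|^2\to\infty$ as $|z|\to\infty$, and
\[
 \ph\big(\la e^{sA}z\big)\leq\ph(z)\quad\text{for all }z\in H,\ s\geq0,\text{ and }\la\in[-1,1].
\]
\end{enumerate}
Some results require a radial cost, as in the Wasserstein example of \cite[Section 4]{FKN26}.
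\begin{enumerate}
\item[(W)] We have $\ph(z)=c(|z|^2)$, where $c\colon[0,\infty)\to[0,\infty]$ is lower semicontinuous, $c(0)=0$, and $c$ is neither identically $0$ nor identically $\infty$ on $(0,\infty)$. For a fixed $p\in(2,\infty)$, the map $v\mapsto c(v^{2/p})$ is convex.
\end{enumerate}
Under (W), the function $c$ is convex and nondecreasing with $c(v)\geq v^{p/2}/C-C$ for some $C>0$. In particular, (W) implies (C).

The cost of an $H$-valued random variable $Z$ is defined in one of two ways:
\begin{align*}
 \Cc(Z)&:=\E\ph(Z)&&\text{(transport penalization, under (C))},\\
 \Cc(Z)&:=c\big(\|Z\|_{L^p}^2\big)&&\text{(Wasserstein penalization, under (W))},
\end{align*}
with $c(\infty):=\infty$. Unless stated otherwise, all results apply to both. In either case, $\Cc(Z)\leq\E\ph(Z)$ by Jensen's inequality. We set
\[
 \alpha_h(\mu,\nu):=\inf\big\{h\,\Cc(Z)\,\big|\,\xi\sim\mu,\ \xi+\sqrt hZ\sim\nu,\ \E[Z\,|\,\xi]=0\big\}
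\]
and define $I_h$ as in the introduction. For a partition $\Pi=\{0=t_0<\dots<t_n=t\}$, let
\[
 h_k:=t_k-t_{k-1},\qquad|\Pi|:=\max_kh_k,\qquad I_\Pi:=I_{h_1}\cdots I_{h_n}.
\]

A \emph{continuous control} consists of a filtered probability space with filtration $(\Fc_s)$, a real Brownian motion $W$ independent of $Y$ such that $(Y,W)$ is a L\'evy process for $(\Fc_s)$, and a progressively measurable $H$-valued process $\si$ with $\E\int_0^t\ph(\si_s)\,\d s<\infty$. Its input and state are
\[
 \Gamma_s:=\int_0^se^{(s-u)A}\si_u\,\d W_u\quad\text{and}\quad X^{x,\si}:=X^{x,\Gamma}.
\]
We put $V_0f:=f$ and, taking the supremum over all continuous controls,
\begin{equation}\label{eq.V}
 (V_tf)(x):=\sup\E\bigg[f\big(X_t^{x,\si}\big)-\int_0^t\ph(\si_s)\,\d s\bigg].
\end{equation}
The operators $I_h$ and $V_t$ are convex, monotone, and contractive for the supremum norm, and they preserve constants. By Lemma \ref{lem.stab}, $\|V_tf\|_{\Lip}\leq C\|f\|_{\Lip}$.

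The growth of $\ph$ enters through the finite quantities
\[
 \gamma(\la):=\sup_{z\in H}\big(\la|z|^2-\ph(z)\big)\quad\text{and}\quad m(u):=\inf_{\la>0}\frac{3+\gamma(\la)u}{\la}.
\]
We have $\E|Z|^2\leq\gamma(1)+\Cc(Z)$ for both penalizations, and $m(u)\downarrow0$ as $u\downarrow0$. If $z$ is a measurable process with $\E\int\ph(z_s)\,\d s\leq3$ and $\tau\leq\tau'$ are random times, then
\begin{equation}\label{eq.modulus}
 \E\int_\tau^{\tau'}|z_s|^2\,\d s\leq m\big(\E[\tau'-\tau]\big).
\end{equation}
For $f\in\Lip_1$, only controls with expected cost at most $3$ matter in \eqref{eq.V}. Under (W), we have $\gamma(\la)\leq C(1+\la^{p/(p-2)})$ for $\la\geq0$, and hence
\begin{equation}\label{eq.modulus.p}
 m(u)\leq Cu^{1-2/p}\quad\text{for $u$ in a bounded subset of $[0,\infty)$}.
\end{equation}

We now describe $I_\Pi$ as a control problem. Let $Y^k:=(Y_{t_{k-1}+s}-Y_{t_{k-1}})_{s\in[0,h_k]}$. A \emph{discrete control} consists of a filtration $(\Gc_k)_{k=0}^n$ and square-integrable $H$-valued random variables $Z_1,\dots,Z_n$ such that
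\begin{itemize}
\item $(Y^k,Z_k)$ is $\Gc_k$-measurable,
\item $\Gc_k$ is independent of the increments of $Y$ after $t_k$,
\item $\E[Z_k\,|\,\Gc_{k-1}\vee\si(Y^k)]=0$.
\end{itemize}
We write $\E_k:=\E[\,\cdot\,|\,\Gc_k]$, and $\Cc_k$ denotes the cost of the conditional law of $Z_k$ given $\Gc_{k-1}$. The input and state of a discrete control are
\[
 \hat\Gamma_s:=\sum_{k\geq1:\,t_k\leq s}e^{(s-t_k)A}\sqrt{h_k}\,Z_k\quad\text{and}\quad\hat X:=X^{x,\hat\Gamma}.
\]
Here, the filtration is $\Gc_{k(s)}\vee\si(Y_u\colon u\leq s)$, where $k(s):=\max\{k\,|\,t_k\leq s\}$.

\begin{lemma}\label{lem.dp}
Let $f\in\Lipb$.
\begin{enumerate}
\item[a)] With the supremum taken over all discrete controls,
\begin{equation}\label{eq.dp}
 (I_\Pi f)(x)=\sup\E\bigg[f(\hat X_t)-\sum_{k=1}^nh_k\Cc_k\bigg].
\end{equation}
In particular, $\|I_\Pi f\|_{\Lip}\leq C\|f\|_{\Lip}$, where $C$ depends only on $t$ and $\omega$.
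\item[b)] For every $\eta>0$, there are Borel maps $\zeta_1,\dots,\zeta_n$ with the following properties. If $U$ is uniform on $[0,1]$ and independent of $Y$, then $\zeta_k(y,Y^k,U)$ is centered given $Y^k$, and its cost is bounded uniformly in $y\in H$. Moreover, a discrete control is $\eta$-optimal in \eqref{eq.dp} whenever
\begin{equation}\label{eq.feedback}
 Z_k=\zeta_k\big(\hat X_{t_{k-1}},Y^k,U_k\big)
\end{equation}
with $U_k$ uniform and independent of $\Gc_{k-1}\vee\si(Y^k)$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $X_h^y$ is a measurable function of $Y|_{[0,h]}$, and every kernel on $H$ can be realized by means of an independent uniform variable $U$. Hence, for $g\in\Lipb$,
\[
 (I_hg)(y)=\sup_Z\Big(\E g\big(X_h^y+\sqrt hZ\big)-h\,\Cc(Z)\Big),
\]
where $Z=\zeta(Y|_{[0,h]},U)$ ranges over the variables of finite cost that are centered given $Y|_{[0,h]}$. This class does not depend on $y$. By Lemma \ref{lem.stab}, the expression in parentheses is Lipschitz in $y$, uniformly in $Z$. Thus $I_hg\in\Lipb$.

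Let $f_k:=I_{h_{k+1}}\cdots I_{h_n}f$. Divide $H$ into countably many Borel sets of small diameter, and choose on each of them a map $\zeta$ that is almost optimal for $I_{h_k}f_k$ at one point. This gives a Borel map $\zeta_k$ that is $\eta/n$-optimal at every $y$. Its cost is at most $(2\|f\|_\infty+\eta)/h_k$.

Consider any discrete control and put $\xi_k:=\hat X_{t_k}-\sqrt{h_k}Z_k$. Between two grid points, $\hat X$ solves the reference equation. Therefore, $\xi_k$ is $\Gc_{k-1}\vee\si(Y^k)$-measurable and, given $\Gc_{k-1}$, the pair $(\xi_k,Y^k)$ has the law of $(X^y_{h_k},Y|_{[0,h_k]})$ with $y=\hat X_{t_{k-1}}$. The conditional law of $(\xi_k,\hat X_{t_k})$ is thus a martingale coupling with first marginal $\mu^y_{h_k}$, so that
\[
 \E_{k-1}f_k(\hat X_{t_k})-h_k\Cc_k\leq f_{k-1}(\hat X_{t_{k-1}}).
\]
Under \eqref{eq.feedback}, the reverse inequality holds up to $\eta/n$. Summing over $k$ proves \eqref{eq.dp} and b). The Lipschitz bound follows from \eqref{eq.dp} and Lemma \ref{lem.stab}.
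\end{proof}

\section{Embedding of martingale transport plans}\label{sec.embed}

In this section, we turn a discrete control into a continuous one without increasing its cost. The $k$-th perturbation is executed after time $t_k$, once all earlier perturbations have been completed. We allow it to be shrunk by a factor $\rho_k$, which will be useful in Section \ref{sec.rates}. Put $a:=2$ for the transport penalization and $a:=\min\{2,p/2\}$ for the Wasserstein penalization.

\begin{proposition}\label{prop.embed}
Fix $x\in H$, a partition $\Pi$, maps $\zeta_k$ as in Lemma \ref{lem.dp} b), and $\ep\in(0,1)$. On one probability space, there exist a discrete control of the form \eqref{eq.feedback}, a continuous control $\si$, a measurable process $(z_s)_{s\geq0}$, and nonnegative $\Gc_k$-measurable variables $\Theta_k$ and $D_k$ such that:
\begin{enumerate}
\item[(i)] $D_0=0$ and $D_k=\max\{t_k,D_{k-1}\}+\rho_k^2h_k\Theta_k$, where $\E_{k-1}\Theta_k\leq1$ and $\E_{k-1}\Theta_k^a\leq7$.
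\item[(ii)] $\E\int_0^t\ph(\si_s)\,\d s\leq\E\int_0^\infty\ph(z_s)\,\d s\leq\E\sum_kh_k\Cc_k$.
\item[(iii)] $\Gamma$ and $\hat\Gamma$ are inputs for a common filtration and, for $s\in[0,t]$ and $k=k(s)$,
\[
 \E|\Gamma_s-\hat\Gamma_s|^2\leq3\sum_{j=1}^nh_j\E\Big[\big((1-\rho_j)^2+\ep\big)|Z_j|^2\Big]+3\,\E\int_{t_k}^{D_k}|z_u|^2\,\d u .
\]
\end{enumerate}
The construction is recursive, and in its $k$-th step $\rho_k$ may be chosen as any $\Gc_{k-1}$-measurable variable with values in $[\frac12,1]$.
\end{proposition}

\begin{proof}
Let $Y$, a real Brownian motion $W$, and uniform variables $U=(U_{k,i})_{k\leq n,\,i\in\N}$ be independent. Put $\Fc_s:=\si(U)\vee\si(Y_u,W_u\colon u\leq s)$, and let $\Gc_0$ be trivial. The construction will ensure that $D_k\geq t_k$ is a stopping time and that
\begin{equation}\label{eq.inclusions}
 \Gc_k\subset\Fc_{D_k}\quad\text{and}\quad\Gc_k\subset\si\big(W,\,Y|_{[0,t_k]},\,(U_{j,i})_{j\leq k,\,i\in\N}\big).
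\end{equation}
Suppose that the first $k-1$ steps have been carried out.

\emph{Step 1: candidates.} Let $Z_{k,i}:=\zeta_k(\hat X_{t_{k-1}},Y^k,U_{k,i})$ for $i\in\N$. By \eqref{eq.inclusions}, these variables are i.i.d.\ and centered given $\Gc_{k-1}\vee\si(Y^k)$. For the transport penalization, let $\theta_{k,i}:=1$. For the Wasserstein penalization, let
\[
 \theta_{k,i}:=\ep+\frac{|Z_{k,i}|^2}{v_k},\quad\text{where }v_k:=\big(\E_{k-1}|Z_{k,1}|^p\big)^{2/p}\text{ and }\tfrac00:=0 .
\]
Put $z_{k,i}:=Z_{k,i}/\sqrt{\theta_{k,i}}$. In the Wasserstein case, $|z_{k,i}|^2\leq v_k$, and so $\ph(z_{k,i})\leq c(v_k)$. Let $\Cc_k$ be the conditional cost of $Z_{k,1}$. In both cases,
\begin{equation}\label{eq.weights}
 \E_{k-1}\theta_{k,i}\leq1+\ep,\qquad\E_{k-1}\theta_{k,i}^a\leq4,\qquad\E_{k-1}\big[\theta_{k,i}\ph(z_{k,i})\big]\leq(1+\ep)\Cc_k .
\end{equation}

\emph{Step 2: Brownian trials.} Let $R_{k,0}:=\max\{t_k,D_{k-1}\}$ and $d_{k,i}:=\rho_k\sqrt{h_k\theta_{k,i}}>0$. All $z_{k,i}$ and $d_{k,i}$ are $\Fc_{R_{k,0}}$-measurable. Let $R_{k,i}$ be the first time $s\geq R_{k,i-1}$ at which
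\[
 \ep+\frac{W_s-W_{R_{k,i-1}}}{d_{k,i}}\in\{0,1\}.
\]
Denote the value reached by $b_{k,i}$, and put $\ell_{k,i}:=(R_{k,i}-R_{k,i-1})/d_{k,i}^2$. The process $W$ is a Brownian motion for $(\Fc_s\vee\si(Y))_s$. By the strong Markov property and scaling, the pairs $(b_{k,i},\ell_{k,i})_{i\in\N}$ are i.i.d.\ and independent of $\Gc_{k-1}\vee\si(Y,U)$, with $\E b_{k,i}=\ep$ and $\E\ell_{k,i}=\ep(1-\ep)$.

Let $J_k$ be the first index $i$ with $b_{k,i}=1$, and let $L_k:=\sum_{i\leq J_k}\ell_{k,i}$. Then $\E J_k=1/\ep$, and Wald's identity gives $\E L_k=1-\ep$. The normalized trials can be realized as disjoint pieces of the path of a reflected Brownian motion from $0$ to $1$, each piece starting at a visit to $\ep$. Hence $L_k$ is stochastically dominated by the Brownian exit time from $(-1,1)$, and $\E L_k^2\leq5/3$. Define
\[
 Z_k:=Z_{k,J_k},\qquad D_k:=R_{k,J_k},\qquad\Theta_k:=\sum_{i\leq J_k}\theta_{k,i}\ell_{k,i},\qquad\Xi_k:=\ep\sum_{i\leq J_k}Z_{k,i}.
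\]
Let $\Gc_k$ be generated by $\Gc_{k-1}$, $Y^k$, $(U_{k,i})_i$, $J_k$, and $(\ell_{k,i})_{i\leq J_k}$. Then \eqref{eq.inclusions} holds. The variable $U_{k,J_k}$ is uniform and independent of $\Gc_{k-1}\vee\si(Y^k)$. We therefore obtain a discrete control of the form \eqref{eq.feedback} with conditional costs $\Cc_k$.

The recursion in (i) holds by construction. Conditioning on the trials and using \eqref{eq.weights}, we find that $\E_{k-1}\Theta_k\leq(1-\ep)(1+\ep)\leq1$. Jensen's inequality gives $\Theta_k^a\leq L_k^{a-1}\sum_{i\leq J_k}\ell_{k,i}\theta_{k,i}^a$, so that $\E_{k-1}\Theta_k^a\leq4\,\E L_k^a\leq7$.

\emph{Step 3: the continuous control.} For $s\in(R_{k,i-1},R_{k,i}]$ with $i\leq J_k$, let
\[
 z_s:=z_{k,i}\quad\text{and}\quad\si_s:=e^{(s-t_k)A}z_{k,i}.
\]
At all other times, let $z_s:=\si_s:=0$. Both processes are predictable for $(\Fc_s)$, and $\ph(\si_s)\leq\ph(z_s)$ by (C). Moreover,
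\[
 \E_{k-1}\int_{R_{k,0}}^{D_k}\ph(z_s)\,\d s=\rho_k^2h_k\,\E_{k-1}\sum_{i\leq J_k}\ell_{k,i}\theta_{k,i}\ph(z_{k,i})\leq(1-\ep^2)h_k\Cc_k,
\]
which proves (ii).

\emph{Step 4: comparison of the inputs.} Both inputs are adapted to the filtration $\si(W,U)\vee\si(Y_u\colon u\leq s)$, for which $Y$ is a L\'evy process. The displacement produced in the $k$-th step is
\[
 \int_{R_{k,0}}^{D_k}z_u\,\d W_u=\sum_{i\leq J_k}z_{k,i}d_{k,i}(b_{k,i}-\ep)=\rho_k\sqrt{h_k}\,(Z_k-\Xi_k).
\]
The candidates are conditionally independent and centered, and $J_k$ is independent of them. Therefore,
\[
 \E_{k-1}\Xi_k=0\quad\text{and}\quad\E_{k-1}|\Xi_k|^2=\ep^2\,\E J_k\,\E_{k-1}|Z_k|^2=\ep\,\E_{k-1}|Z_k|^2 .
\]
For $s\in[0,t]$ and $k=k(s)$, the semigroup property yields
\begin{align*}
 \hat\Gamma_s-\Gamma_s={}&\sum_{j\leq k}e^{(s-t_j)A}\sqrt{h_j}\,(1-\rho_j)Z_j+\sum_{j\leq k}e^{(s-t_j)A}\sqrt{h_j}\,\rho_j\Xi_j\\
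 &+\sum_{j\leq k}\int_{s\vee R_{j,0}}^{s\vee D_j}e^{(s-t_j)A}z_u\,\d W_u .
\end{align*}
The first two sums consist of martingale differences for $(\Gc_j)$. The third is a single stochastic integral over a subset of $[t_k,D_k]$. Orthogonality and It\^o's isometry give (iii).
\end{proof}

The embedding gives an upper bound that involves the cost only through its growth.

\begin{proposition}\label{prop.upper}
There is a constant $C$, depending only on $t$, $\omega$, and $a$, such that
\[
 I_\Pi f\leq V_tf+C\,m\big(C|\Pi|^{1-1/a}\big)^{1/2}
\]
for all $f\in\Lip_1$ and all partitions $\Pi$ of $[0,t]$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop.embed} with $\rho_k=1$ to $\eta$-optimal maps $\zeta_k$, where $\eta\leq1$. Then $\E\sum_kh_k\Cc_k\leq3$ and $\sum_kh_k\E|Z_k|^2\leq t\gamma(1)+3$. Solving the recursion in (i), we obtain
\[
 D_k-t_k=\max_{1\leq j\leq k}\bigg(h_j+\sum_{i=j}^kh_i(\Theta_i-1)\bigg)\leq|\Pi|+2\max_{j\leq n}\bigg|\sum_{i=1}^jh_i(\Theta_i-\E_{i-1}\Theta_i)\bigg|.
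\]
Since $1<a\leq2$, the Burkholder--Davis--Gundy inequality bounds the expectation of the last maximum by $C(\sum_ih_i^a)^{1/a}$. Hence $\E[D_k-t_k]\leq C|\Pi|^{1-1/a}$. By (ii), (iii), and \eqref{eq.modulus},
\[
 \sup_{s\leq t}\E|\Gamma_s-\hat\Gamma_s|^2\leq3\ep\big(t\gamma(1)+3\big)+3m\big(C|\Pi|^{1-1/a}\big).
\]
On the other hand, (ii) gives $(I_\Pi f)(x)\leq\eta+(V_tf)(x)+\E|\hat X_t-X_t^{x,\si}|$. We apply Lemma \ref{lem.stab} and let $\ep,\eta\downarrow0$.
\end{proof}

\section{Chernoff approximation and control representation}\label{sec.chernoff}

For the lower bound, we sample a continuous control at stopping times that lag behind the grid. The next lemma shows that this respects the martingale constraint, although the control may depend on the reference noise.

\begin{lemma}\label{lem.sample}
On the space of a continuous control, let $0=\tau_0\leq\dots\leq\tau_n$ be stopping times with $\tau_k\leq t_k$. Let $Z_k=\int_{\tau_{k-1}}^{\tau_k}g^k_u\,\d W_u$ with progressively measurable, square-integrable integrands. Then $(Z_k)$ is a discrete control for $\Gc_k:=\Fc_{\tau_k}\vee\si(Y_u\colon u\leq t_k)$. Its input is adapted to $(\Fc_s)$ and, for $f\in\Lipb$,
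\[
 (I_\Pi f)(x)\geq\E\bigg[f(\hat X_t)-\sum_{k=1}^nh_k\ph(Z_k)\bigg].
\]
\end{lemma}

\begin{proof}
The inclusion $\Gc_k\subset\Fc_{t_k}$ gives the required independence and adaptedness. For each $s$, the $\si$-algebra $\Fc_s$, the increments of $Y$ after $s$, and the increments of $W$ after $s$ are independent. Thus $W$ is a Brownian motion for $(\Fc_s\vee\si(Y))_s$, and optional sampling gives $\E[Z_k\,|\,\Fc_{\tau_{k-1}}\vee\si(Y)]=0$. The inequality follows from \eqref{eq.dp}, since $\E\Cc_k\leq\E\ph(Z_k)$.
\end{proof}

\begin{proposition}\label{prop.lower}
For all $f\in\Lipb$ and $x\in H$, we have $\liminf_{|\Pi|\to0}(I_\Pi f)(x)\geq(V_tf)(x)$.
\end{proposition}

\begin{proof}
We first reduce to step controls by Doob's device of a shifted grid \cite{Doob}. Extend a continuous control $\si$ by zero outside $[0,t]$. For $\delta>0$ and $v\in[0,\delta)$, let $\lfloor s\rfloor$ be the largest point of $v+\delta\mathbb Z$ not exceeding $s$. The average over $v$ of
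\[
 \E\int_0^t\Big(|\si_{\lfloor s\rfloor}-\si_s|^2+\big|\ph(\si_{\lfloor s\rfloor})-\ph(\si_s)\big|\Big)\,\d s
\]
equals the average over $u\in[0,\delta)$ of the same expression with $s-u$ in place of $\lfloor s\rfloor$. It tends to zero with $\delta$, since translations are continuous in $L^2$ and $L^1$. By Lemma \ref{lem.stab}, it therefore suffices to consider controls with $\si_s=\si^i$ for $s\in[s_i,s_{i+1})$. Here, $0=s_0<\dots<s_l=t$ are deterministic, $\si^i$ is $\Fc_{s_i}$-measurable, and $\E\ph(\si^i)<\infty$.

Put $\tau_0:=0$. Let $\tau_k$ be the smallest of the following three times: $t_k$, the first $s_i>\tau_{k-1}$, and the first $s\geq\tau_{k-1}$ with $|W_s-W_{\tau_{k-1}}|=\sqrt{h_k}$. Let
\[
 Z_k:=\si_{\tau_{k-1}}\frac{W_{\tau_k}-W_{\tau_{k-1}}}{\sqrt{h_k}}.
\]
Then Lemma \ref{lem.sample} applies, and $\ph(Z_k)\leq\ph(\si_{\tau_{k-1}})$ by (C).

Consider the lag $Q_k:=t_k-\tau_k$ and the martingale differences
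\[
 \eta_k:=(W_{\tau_k}-W_{\tau_{k-1}})^2-(\tau_k-\tau_{k-1}).
\]
It\^o's formula gives $\E\eta_k^2\leq4h_k^2$. We always have $Q_k\leq Q_{k-1}+\eta_k+h_k$. If $Q_k>0$ and $\tau_k$ is none of the $s_i$, then $Q_k=Q_{k-1}+\eta_k$. Since the $\tau_k$ increase strictly, at most $l$ indices $k\geq1$ have $\tau_k\in\{s_1,\dots,s_l\}$. Summing from the last zero of the lag, we get
\[
 Q^*:=\max_kQ_k\leq l|\Pi|+2\max_k\Big|\sum_{j\leq k}\eta_j\Big|.
\]
By Doob's inequality, $Q^*\to0$ in $L^2$ as $|\Pi|\to0$.

We have $0\leq s-\tau_{k(s)}\leq Q^*+|\Pi|$, and $\si$ is locally constant outside $\{s_0,\dots,s_l\}$. Dominated convergence, with majorant $\sum_i\ph(\si^i)$, yields
\[
 \E\sum_kh_k\ph(Z_k)\leq\E\int_0^t\ph\big(\si_{\tau_{k(s)}}\big)\,\d s\longrightarrow\E\int_0^t\ph(\si_s)\,\d s .
\]
Finally, let $\bar u:=t_k$ for $u\in(\tau_{k-1},\tau_k]$. Then $0\leq\bar u-u\leq Q^*+|\Pi|$ and
\[
 \hat\Gamma_s=\int_0^{\tau_n}\mathbf 1_{\{\bar u\leq s\}}\,e^{(s-\bar u)A}\si_u\,\d W_u .
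\]
By It\^o's isometry, the strong continuity of the semigroup, and dominated convergence, $\E|\hat\Gamma_s-\Gamma_s|^2\to0$ boundedly for all $s\in[0,t]$. Lemmas \ref{lem.stab} and \ref{lem.sample} now give the claim.
\end{proof}

We arrive at the first main result.

\begin{theorem}\label{thm.chernoff}
Assume \textnormal{(R)}, and consider the transport penalization under \textnormal{(C)} or the Wasserstein penalization under \textnormal{(W)}.
\begin{enumerate}
\item[a)] For all $t>0$ and $f\in\BUC$, we have $I_\Pi f\to V_tf$ uniformly on compact subsets of $H$ as the mesh of the partition $\Pi$ of $[0,t]$ tends to zero.
\item[b)] The family $(V_t)_{t\geq0}$ is a semigroup of convex monotone operators on $\BUC$, and $V_tf\to f$ uniformly on compact sets as $t\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By density and contractivity, we may assume that $f\in\Lipb$. Dividing $f$ and $\ph$ by the same constant, we may further assume that $f\in\Lip_1$. Propositions \ref{prop.upper} and \ref{prop.lower} give pointwise convergence. The uniform Lipschitz bound in Lemma \ref{lem.dp} a) then gives a).

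Let $\Pi_j$ and $\Pi_j'$ be partitions of $[0,s]$ and $[0,t]$ with vanishing mesh, and put $g_j:=I_{\Pi_j'}f$. By a), $I_{\Pi_j}g_j\to V_{s+t}f$. Proposition \ref{prop.upper} gives $g_j\leq V_tf+o(1)$ uniformly on $H$, and hence $V_{s+t}f\leq V_sV_tf$. Conversely, the functions $\underline g_i:=\inf_{j\geq i}g_j$ belong to $\Lipb$ and increase pointwise to $V_tf$. By a) and monotonicity, $V_{s+t}f\geq V_s\underline g_i$. Monotone convergence in \eqref{eq.V} shows that $V_s\underline g_i\uparrow V_sV_tf$, which proves the semigroup property.

For $t\leq1$, Lemma \ref{lem.stab} and \eqref{eq.modulus} give $0\leq(V_tf)(x)-\E f(X_t^x)\leq Cm(t)^{1/2}$. Since $X_t^x\to x$ in $L^2$ and the functions $V_tf$ are uniformly Lipschitz, the last assertion follows.
\end{proof}

\begin{example}[A limit theorem without tightness]\label{ex.clt}
Let $K\subset H$ be nonempty, bounded, closed, convex, and symmetric. Take $A=0$, $F=0$, $B=0$, and let $\ph$ equal $0$ on $K$ and $\infty$ elsewhere. For $f\in\BUC$, Theorem \ref{thm.chernoff} states that
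\[
 \lim_{n\to\infty}\ \sup_{(Z_k)}\E f\bigg(\frac{Z_1+\dots+Z_n}{\sqrt n}\bigg)=\sup_\si\E f\bigg(\int_0^1\si_s\,\d W_s\bigg),
\]
where $(Z_k)$ ranges over the $K$-valued martingale difference sequences and $\si$ over the $K$-valued controls. If $K$ is not compact, the laws on the left-hand side are not tight, even for fixed $n$.
\end{example}

\section{Dimension-free error bounds}\label{sec.rates}

For radial costs, the lower bound can also be made uniform. We sample the controlled martingale when its norm reaches a boundary that shrinks as the lag decreases. A large lag then leads to large steps, and the additional cost telescopes.

\begin{theorem}\label{thm.radial}
Assume \textnormal{(R)} and \textnormal{(W)}, and consider either penalization. There is a constant $C$, depending only on $t$, $\omega$, $p$, and $c$, such that
\[
 \|I_\Pi f-V_tf\|_\infty\leq C|\Pi|^\beta,\qquad\beta:=\frac16\Big(1-\frac2p\Big)^2,
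\]
for all $f\in\Lip_1$ and all partitions $\Pi$ of $[0,t]$.
\end{theorem}

\begin{proof}
Since $1-1/a\geq\frac12(1-2/p)$, the upper bound on $I_\Pi f-V_tf$ follows from Proposition \ref{prop.upper} and \eqref{eq.modulus.p}. We prove the lower bound.

The function $\gamma(\la)=\sup_{v\geq0}(\la v-c(v))$ is continuous, convex, nondecreasing, and unbounded, with $\gamma(0)=0$. Hence $\la(y):=\max\{\la\geq0\,|\,\gamma(\la)=y\}$ is continuous and increasing in $y\geq0$, and
\begin{equation}\label{eq.young}
 \la(y)v\leq c(v)+y\quad\text{for all }y,v\geq0 .
\end{equation}
Let $\Sigma\subset[0,\infty)^2$ be the set of pairs $(y,v)$ for which equality holds. It is closed, because $c$ is lower semicontinuous. Since $c$ is convex and superlinear, its sections are nonempty compact intervals $[v_-(y),v_+(y)]$ that are locally bounded in $y$. It follows that the sets $\{v<v_-(y)\}$ and $\{v>v_+(y)\}$ are relatively open. They are disjoint, and their union is the complement of $\Sigma$. Moreover, $v_-(0)=0$ and $v_-(y)>0$ for $y>0$.

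Fix a continuous control with expected cost at most $3$, and let $\kappa>0$. Put $\tau_0:=0$. Given $\tau_{k-1}\leq t_{k-1}$, define, for $s\in[\tau_{k-1},t_k]$,
\begin{equation}\label{eq.N}
 N_s^k:=\int_{\tau_{k-1}}^se^{(t_k-u)A}\si_u\,\d W_u\quad\text{and}\quad y_s^k:=\frac{t_k-s}\kappa .
\end{equation}
The continuous path $(y_s^k,|N_s^k|^2/h_k)$ starts in $\{v<v_-(y)\}$ and is not in this set at time $t_k$. By connectedness, it meets $\Sigma$. Let $\tau_k\leq t_k$ be the first time at which it does, and put $Z_k:=N^k_{\tau_k}/\sqrt{h_k}$ and $Q_k:=t_k-\tau_k$.

The function $s\mapsto\la(y^k_s)$ is continuous and nonincreasing. By the definition of $\Sigma$, It\^o's formula, and \eqref{eq.young},
\begin{align*}
 h_k\E\big[\ph(Z_k)+y^k_{\tau_k}\big]=\E\Big[\la(y^k_{\tau_k})|N^k_{\tau_k}|^2\Big]
 &\leq\E\int_{\tau_{k-1}}^{\tau_k}\la(y_s^k)|\si_s|^2\,\d s\\
 &\leq\E\int_{\tau_{k-1}}^{\tau_k}\big(\ph(\si_s)+y_s^k\big)\,\d s .
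\end{align*}
Since $\tau_k-\tau_{k-1}=Q_{k-1}+h_k-Q_k$,
\begin{align*}
 2\kappa\bigg(\int_{\tau_{k-1}}^{\tau_k}y_s^k\,\d s-h_ky^k_{\tau_k}\bigg)&=(Q_{k-1}+h_k)^2-Q_k^2-2h_kQ_k\\
 &\leq Q_{k-1}^2-Q_k^2+2|\Pi|(\tau_k-\tau_{k-1}).
\end{align*}
Summation gives, for every $k\leq n$,
\begin{equation}\label{eq.telescope}
 \E\sum_{j\leq k}h_j\ph(Z_j)+\frac{\E Q_k^2}{2\kappa}\leq\E\int_0^t\ph(\si_s)\,\d s+\frac{t|\Pi|}\kappa .
\end{equation}
Choose $\kappa:=|\Pi|^{2/3}$. Then the discrete cost exceeds the continuous one by at most $t|\Pi|^{1/3}$, and $\E Q_k\leq C|\Pi|^{1/3}$ for all $k$. Furthermore,
\[
 \Gamma_s-\hat\Gamma_s=\int_{\tau_{k(s)}}^se^{(s-u)A}\si_u\,\d W_u .
\]
By \eqref{eq.modulus} and \eqref{eq.modulus.p}, the second moment of this integral is at most $C|\Pi|^{(1-2/p)/3}$. Lemmas \ref{lem.stab} and \ref{lem.sample} yield $V_tf\leq I_\Pi f+C|\Pi|^{(1-2/p)/6}$, which is sufficient.
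\end{proof}

\begin{remark}
The proof of the lower bound applies without change if $W$ is a cylindrical Brownian motion and $\si$ is a Hilbert--Schmidt operator with running cost $c(|\si|_{\rm HS}^2)$. The value of this larger control problem thus lies between $V_tf$ and $\lim I_\Pi f=V_tf$. Under (W), operator-valued volatilities as in \cite{FKN26} therefore give the same risk measure.
\end{remark}

We now turn to martingale Wasserstein balls. For $r>0$ and $p\in[4,\infty]$, let
\begin{equation}\label{eq.ball}
 (I_hf)(x)=\sup\Big\{\E f\big(\xi+\sqrt hZ\big)\,\Big|\,\xi\sim\mu_h^x,\ \E[Z\,|\,\xi]=0,\ \|Z\|_{L^p}\leq r\Big\}.
\end{equation}
This corresponds to $c=0$ on $[0,r^2]$ and $c=\infty$ elsewhere, with the Wasserstein penalization for $p<\infty$ and the transport penalization for $p=\infty$. The controls in \eqref{eq.V} are those with $|\si|\leq r$. Shrinking the steps slightly gives the queue spare capacity, and this improves the rate.

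\begin{theorem}\label{thm.ball}
Assume \textnormal{(R)}, and let $I_h$ be given by \eqref{eq.ball} with $p\in[4,\infty]$. Let $f\in\Lipb$, $t>0$, and $n\in\N$.
\begin{enumerate}
\item[a)] There is a constant $C$, depending only on $t$ and $\omega$, such that
\[
 \big\|I_{t/n}^nf-V_tf\big\|_\infty\leq Cr\|f\|_{\Lip}\,n^{-1/3}.
\]
\item[b)] If $F$ and $B$ are constant, then, with an absolute constant $C$,
\[
 \big\|I_{t/n}^nf-V_tf\big\|_\infty\leq Cr\|f\|_{\Lip}\sqrt{\frac{t(1+\log n)}n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h:=t/n$ and $\delta\in[0,1]$. In each direction, we construct a control of zero cost together with a backlog $(q_k)$ with $q_0=0$. The $k$-th step is adjusted by
\begin{equation}\label{eq.rule}
 \delta_k:=\max\Big\{\delta,\ \min\Big\{1,\frac{q_{k-1}}{n-k+2}\Big\}\Big\}.
\end{equation}
We show that, for martingale differences $\eta_k$ with conditional variances at most $28$,
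\begin{equation}\label{eq.queue}
 q_k\leq(q_{k-1}-\delta_k+\eta_k)^+,
\end{equation}
and that, for all $s\in[0,t]$,
\begin{equation}\label{eq.input.ball}
 \E|\Gamma_s-\hat\Gamma_s|^2\leq3r^2h\bigg(2+\E q_{k(s)}+\sum_{j=1}^n\E\delta_j^2\bigg).
\end{equation}

\emph{From discrete to continuous controls.} Apply Proposition \ref{prop.embed} to almost optimal maps $\zeta_k$, with
\[
 \ep:=\frac1{2n},\qquad\rho_k^2:=1-\frac{\delta_k}2,\qquad q_k:=2\Big(\frac{D_k-t_k}h-1\Big)^+ .
\]
Here, $a=2$, $\Cc_k=0$, and $\E_{k-1}|Z_k|^2\leq r^2$. By (ii), $|z_s|\leq r$ almost everywhere. By (i), $q_k=(q_{k-1}+2\rho_k^2\Theta_k-2)^+$, which gives \eqref{eq.queue} with $\eta_k:=2\rho_k^2(\Theta_k-\E_{k-1}\Theta_k)$. Since $1-\rho_k\leq\delta_k$ and $D_k-t_k\leq h(1+q_k)$, property (iii) gives \eqref{eq.input.ball}.

\emph{From continuous to discrete controls.} Let $|\si|\leq r$, and define $N^k$ as in \eqref{eq.N}. Let $\tau_k$ be the first time at which $|N^k|^2=r^2h(1+\delta_k)$, or $t_k$ if there is no such time. Put
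\[
 Z_k:=\frac{N^k_{\tau_k}}{\sqrt{h(1+\delta_k)}},\qquad q_k:=\frac{t_k-\tau_k}h,\qquad\eta_k:=\frac{|N^k_{\tau_k}|^2-\langle N^k\rangle_{\tau_k}}{r^2h},
\]
where $\langle N^k\rangle$ is the scalar quadratic variation. Then $|Z_k|\leq r$, and Lemma \ref{lem.sample} applies. The numerator of $\eta_k$ is $2\int_{\tau_{k-1}}^{\tau_k}\langle N^k,\d N^k\rangle$, and $|N^k|^2\leq2r^2h$ up to $\tau_k$. Hence the $\eta_k$ are martingale differences for $(\Fc_{\tau_k})$ with conditional variances at most $16$. If $\tau_k=t_k$, then $q_k=0$. Otherwise,
\[
 q_{k-1}+1-q_k=\frac{\tau_k-\tau_{k-1}}h\geq\frac{\langle N^k\rangle_{\tau_k}}{r^2h}=1+\delta_k-\eta_k .
\]
This proves \eqref{eq.queue}. Estimate \eqref{eq.input.ball} follows by orthogonality from
\[
 \Gamma_s-\hat\Gamma_s=\sum_{j\leq k(s)}e^{(s-t_j)A}\big(\sqrt{1+\delta_j}-1\big)\sqrt h\,Z_j+\int_{\tau_{k(s)}}^se^{(s-u)A}\si_u\,\d W_u .
\]

\emph{Conclusion.} Let $\delta>0$. In both directions, \eqref{eq.input.ball}, Lemma \ref{lem.queue}, and Lemma \ref{lem.stab} give
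\[
 \E\big|X_t^{x,\si}-\hat X_t\big|^2\leq Cr^2t\bigg(\frac{1+\log n}n+\delta^2+\frac{\omega^2}{n\delta}\bigg),
\]
where $C$ depends only on $t$ and $\omega$. The choice $\delta=n^{-1/3}$ proves a). If $F$ and $B$ are constant, we may take $\omega=0$. Then Lemma \ref{lem.stab} involves only the terminal inputs and has an absolute constant, so the choice $\delta=0$ proves b).
\end{proof}

We close this section with two examples. The first shows that the exponent in Theorem \ref{thm.ball} b) cannot be improved. The second shows that the uniform convergence in Theorem \ref{thm.radial} does not extend to all costs satisfying (C).

\begin{example}[Optimality of the exponent]\label{ex.sharp}
Let the reference model be a real Brownian motion, let $r=t=1$, and let $f(x):=-\dist(x,n^{-1/2}\mathbb Z)$. Each point can be split between its two neighbouring lattice points by a centered displacement of size at most $n^{-1/2}$. Thus $I_{1/n}f=0$, and hence $I_{1/n}^nf=0$.

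Let $b:=2\pi\sqrt n$ and $g(x):=1-\cos(bx)$, so that $0\leq g\leq-bf$. For $|\si|\leq1$ and $X=X^{x,\si}$, It\^o's formula gives
\[
 \frac{\d}{\d s}\E g(X_s)=\frac{b^2}2\,\E\big[(1+\si_s^2)(1-g(X_s))\big]\geq\frac{b^2}2\big(1-2\,\E g(X_s)\big)
\]
for almost every $s$. Therefore, $\E g(X_1)\geq\frac12(1-e^{-b^2})$, and
\[
 I_{1/n}^nf-V_1f\geq\frac1{13\sqrt n}.
\]
\end{example}

\begin{example}[A cost that is not radial]\label{ex.l1}
In Example \ref{ex.clt}, let $H=\ell^2$ and let $K$ be the unit ball of $\ell^1$. For $f:=1\wedge\dist(\,\cdot\,,\sqrt nK)$, we have $(I^n_{1/n}f)(0)=0$. The control $\si_s:=e_{\lceil Ns\rceil}$ produces a vector $X$ with $N$ independent centered Gaussian coordinates of variance $1/N$. As $N\to\infty$,
\[
 \dist\big(X,\sqrt nK\big)\geq|X|-\sqrt n\,\frac{\max_i|X_i|}{|X|}\longrightarrow1\quad\text{in probability}.
\]
Hence $(V_1f)(0)=1$, and the convergence in Theorem \ref{thm.chernoff} is not uniform over $\Lip_1$.
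\end{example}

\section{Penalizations with divergent iterates}\label{sec.counter}

In this section, $H=\ell^2$ and the reference process is constant. Let $\Zc$ be a set of centered laws on the unit ball of $H$ with $\delta_0\in\Zc$. For $f\in\BUC$ and bounded self-adjoint operators $M$, define
\[
 (I_h^\Zc f)(x):=\sup_{\nu\in\Zc}\int f\big(x+\sqrt hz\big)\,\nu(\d z)\quad\text{and}\quad G^\Zc(M):=\sup_{\nu\in\Zc}\int\tfrac12\langle Mz,z\rangle\,\nu(\d z).
\]
The corresponding penalty takes the values $0$ and $\infty$. It satisfies condition (P$'$) of \cite{FKN26}: it vanishes at the reference law and dominates the martingale transport cost with integrand $h\,c(|z-y|^2/2h)$ for the superlinear function $c(v)=((v-1)^+)^2$. The functions $G_h$ of \cite{FKN26} equal $hG^\Zc$, and Taylor's theorem gives
\[
 \lim_{h\downarrow0}\frac{(I_h^\Zc f)(x)-f(x)}h=G^\Zc\big(\nabla^2f(x)\big)
\]
for twice continuously differentiable $f$. In finite dimensions, the iterates would therefore converge to a limit determined by $G^\Zc$.

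For a closed subset $K$ of the unit ball, let $\Zc(K)$ be the set of all centered laws on $K$. This is the transport penalization with $\ph=0$ on $K$ and $\ph=\infty$ elsewhere. Let $K_1$ be the unit ball of $\ell^1$. By Theorem \ref{thm.chernoff}, the iterates for $\Zc(K_1)$ converge for every $f\in\BUC$.

\begin{theorem}\label{thm.counter}
For every $\ep>0$, there exist a $1$-Lipschitz function $f\colon\ell^2\to[0,1]$,
\begin{enumerate}
\item[a)] a set $\Zc'\supset\Zc(K_1)$ of centered laws on the unit ball with $G^{\Zc'}=G^{\Zc(K_1)}$, and
\item[b)] a closed convex subset $K_2$ of the unit ball with $0\in K_2$,
\end{enumerate}
such that, for both $\Zc=\Zc'$ and $\Zc=\Zc(K_2)$,
\[
 \liminf_{n\to\infty}\big((I^\Zc_{1/n})^nf\big)(0)\leq\ep\quad\text{and}\quad\limsup_{n\to\infty}\big((I^\Zc_{1/n})^nf\big)(0)=1 .
\]
\end{theorem}

\begin{proof}
Fix $\Lambda\geq2$. Choose positive integers $m_1<N_1<m_2<N_2<\dots$ such that $N_j+1$ is a power of two,
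\[
 N_j\geq2^j\Lambda m_j^2,\quad\text{and}\quad m_{j+1}\geq\Lambda N_j .
\]
Divide the coordinates of $\ell^2$ into blocks of sizes $N_j$, and let $P_j$ be the projection onto the $j$-th block. Take the Sylvester--Hadamard matrix of order $N_j+1$, delete its constant column, and normalize its rows. This gives a set $\Delta_j$ of $N_j+1$ unit vectors in the $j$-th block, with coordinates $\pm N_j^{-1/2}$ and pairwise inner products $-1/N_j$. The uniform law $\nu_j$ on $\Delta_j$ is centered with covariance $P_j/N_j$. Put
\[
 \Zc':=\Zc(K_1)\cup\{\nu_j\,|\,j\in\N\}\quad\text{and}\quad K_2:=\overline{\operatorname{conv}}\bigcup_j\Delta_j .
\]
The uniform law on the signed coordinate vectors of the $j$-th block lies in $\Zc(K_1)$ and has the same covariance as $\nu_j$. Hence $G^{\Zc'}=G^{\Zc(K_1)}$.

For $S\subset\Delta_j$ with $m_j$ elements, let $u_S:=m_j^{-1/2}\sum_{w\in S}w$. Then $|u_S|^2=1-(m_j-1)/N_j$. Taking the maximum over these sets $S$, define the $1$-Lipschitz functions
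\[
 f_j(x):=\max_S\langle x,u_S\rangle^+\quad\text{and}\quad f:=1\wedge\sup_jf_j .
\]
As in Lemma \ref{lem.dp}, $((I^\Zc_{1/n})^nf)(0)$ is the supremum of $\E f(X)$ over all $X=n^{-1/2}\sum_{k\leq n}Z_k$ such that the conditional law of each $Z_k$ given the past belongs to $\Zc$.

\emph{The upper limit.} Let $n=m_j$, and let the $Z_k$ be independent with law $\nu_j$, which belongs to both sets $\Zc$. With probability at least $1-m_j^2/N_j$, they are distinct. In that case, $X=u_S$ for some $S$, and $f(X)\geq1-m_j/N_j$. Thus $\E f(X)\to1$ as $j\to\infty$.

\emph{The lower limit.} Let $Z$ have a law in $\Zc(K_1)\cup\Zc(K_2)$, a set that contains $\Zc'$. We claim that, for all $l\in\N$, $w\in\Delta_l$, and $S\subset\Delta_l$ with $m_l$ elements,
\begin{equation}\label{eq.two.bounds}
 \E\langle Z,w\rangle^2\leq\frac1{N_l}\quad\text{and}\quad\langle Z,u_S\rangle\leq\frac1{\sqrt{m_l}}.
\end{equation}
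On $K_1$, both bounds follow from $|\langle z,w\rangle|\leq N_l^{-1/2}$ and $N_l\geq m_l^2$. On $K_2$, the second bound and the inequalities $-1/N_l\leq\langle z,w\rangle\leq1$ hold at every point of $\bigcup_j\Delta_j$, and hence everywhere. For the centered variable $\xi=\langle Z,w\rangle$, the first bound then follows from $\E[(1-\xi)(\xi+1/N_l)]\geq0$.

Now let $n=N_j$, and let $X$ be admissible. For $l>j$, \eqref{eq.two.bounds} gives
\[
 f_l(X)\leq\sqrt{N_j/m_l}\leq\Lambda^{-1/2}.
\]
For $l\leq j$ and $w\in\Delta_l$, consider the martingale $M_k:=n^{-1/2}\sum_{i\leq k}\langle Z_i,w\rangle$. Its increments are bounded by $n^{-1/2}$ and have conditional variances at most $1/(nN_l)$. In particular, $\E M_k^2\leq1/N_l$. The inequality $(x+y)^4\leq x^4+4x^3y+8x^2y^2+3y^4$ yields
\[
 \E M_k^4\leq\E M_{k-1}^4+\frac8{nN_l^2}+\frac3{n^2N_l}.
\]
Since $n\geq N_l$, we obtain $\E\langle X,w\rangle^4\leq11/N_l^2$. By H\"older's inequality, $f_l(x)^4\leq m_l\sum_{w\in\Delta_l}\langle x,w\rangle^4$, so that
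\[
 \E f_l(X)^4\leq\frac{22m_l}{N_l}\leq\frac{22}{2^l\Lambda}.
\]
Altogether, $\E f(X)\leq\Lambda^{-1/2}+(22/\Lambda)^{1/4}$. This is at most $\ep$ for sufficiently large $\Lambda$.
\end{proof}

The cost associated with $K_2$ is convex and satisfies (C) with $\la$ restricted to $[0,1]$. Evenness can therefore not be omitted from Theorem \ref{thm.chernoff}.

\appendix
\section{Auxiliary results}

The following lemma was used in the proof of Theorem \ref{thm.ball}. Its second estimate is a finite-horizon form of Kingman's bound \cite{Kingman}.

\begin{lemma}\label{lem.queue}
Let $(q_k)_{k=0}^n$ be nonnegative and adapted with $q_0=0$. Let $(\eta_k)_{k=1}^n$ be martingale differences with conditional variances at most $K$. Let $\delta\in[0,1]$, define $\delta_k$ by \eqref{eq.rule}, and assume \eqref{eq.queue}. Then,
\[
 2\,\E q_n+\sum_{k=1}^n\E\delta_k^2\leq1+n\delta^2+K(1+\log n)\quad\text{and}\quad2\delta\sum_{k=0}^{n-1}\E q_k\leq n(K+1).
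\]
\end{lemma}

\begin{proof}
For $j\in\N$, let $\Psi_j(q):=(q^+)^2/(2j)$ if $q\leq j$, and $\Psi_j(q):=q-j/2$ otherwise. This function is nondecreasing, satisfies $\Psi_j(q^+)=\Psi_j(q)$, and has a derivative with Lipschitz constant $1/j$. Distinguishing the cases $q\leq j+1$ and $q>j+1$, one finds that
\[
 \Psi_j(q-x)+\tfrac12x^2=\Psi_{j+1}(q)\quad\text{for }q\geq0\text{ and }x=\min\Big\{1,\frac q{j+1}\Big\}.
\]
Let $x_k:=\min\{1,q_{k-1}/(n-k+2)\}$ and $j:=n-k+1$. Since $\delta_k\geq x_k$, Taylor's theorem gives
\[
 \E\Psi_j(q_k)\leq\E\Psi_j(q_{k-1}-x_k+\eta_k)\leq\E\Psi_{j+1}(q_{k-1})-\tfrac12\E x_k^2+\frac K{2j}.
\]
Summing over $k$, we obtain
\[
 2\,\E\Psi_1(q_n)+\sum_{k=1}^n\E x_k^2\leq K(1+\log n).
\]
The first estimate follows, since $\Psi_1(q)\geq q-\frac12$ and $\delta_k^2\leq\delta^2+x_k^2$.

For the second estimate, we use $\delta_k\geq\delta$ to get
\[
 \E q_k^2\leq\E(q_{k-1}-\delta+\eta_k)^2\leq\E q_{k-1}^2-2\delta\,\E q_{k-1}+1+K,
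\]
and sum over $k$.
\end{proof}

\end{document}
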